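# A Note on the Worst-Case Capacity Loss of Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A white Gaussian input is the default choice for a power-constrained additive channel whose noise law is unknown to the transmitter. Zamir and Erez (2004) proved that this choice costs at most half a bit per dimension, and that colored Gaussian noise can make it cost $\log_2(e)/(2e)\approx0.265$ bit. This note closes the gap. The smaller constant bounds the loss for every noise in every dimension, and no other fixed input does better as the dimension grows. We also determine the worst-case loss at every signal-to-noise ratio when part of the noise is thermal, and for multi-antenna channels. The central result is the sharp inequality $h(N+X)\le h(N+G)+\mathbb E\|X\|^2/(2e)$, for independent $N$ and $X$ and a standard Gaussian $G$. Its proof follows the input along a diffusion forward process and, like that of Mbacke and Rivasplata (2024), uses a reconstruction loss in place of assumptions on the score.

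## 1 Introduction

The additive noise channel $Y=X+N$ with a power constraint is a basic model of communication (Shannon, 1948). In practice $N$ includes interference and impulsive disturbances, so it need not be white or Gaussian.

There are two ways to choose the input. A transmitter that knows the noise law can adapt to it, for instance by water-filling, and attain capacity. A transmitter that does not know the law must fix its input in advance, and usually takes it white and Gaussian. The difference between the two rates is the *capacity loss*.

Zamir and Erez (2004) showed that this loss never exceeds half a bit per dimension. Among Gaussian noises, its supremum is $\log_2(e)/(2e)\approx0.265$ bit. Their results leave the worst case somewhere between these two numbers. The question is whether a non-Gaussian noise, paired with an input designed for it, can produce a larger loss than every Gaussian noise.

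We show that it cannot. Our argument has a parallel in the analysis of diffusion models by Mbacke and Rivasplata (2024). They treat the forward process as a fixed encoder that turns an arbitrary distribution into a Gaussian, and they avoid assumptions on the score by working with a reconstruction loss and with the trivial (product) coupling. Similar objects appear in our treatment of the channel input, although the inequalities we need are different from theirs.

### 1.1 Related Works

Ihara (1978) bounds the capacity in terms of the relative entropy between the noise and a Gaussian, a quantity that can be arbitrarily large. The half-bit bound of Zamir and Erez (2004) is uniform in the noise. Philosof and Zamir (2007) extend it to multi-antenna channels, where they again obtain one constant for arbitrary noise and a smaller one for Gaussian noise. Gavalakis et al. (2024) prove multiplicative guarantees that depend on the signal-to-noise ratio. We are not aware of an earlier improvement of the half-bit constant for arbitrary noise. A related price of universality in source coding is studied by Harbuzova et al. (2026).

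Upper bounds on the entropy of a sum also arise for interference channels (Polyanskiy and Wu, 2016; Gohari et al., 2021). That literature shows that Gaussians do not always optimize differences of entropies (Abbe and Zheng, 2012), so a reduction to Gaussian noise needs proof.

Our two differentiation formulas are classical. One is a form of de Bruijn's identity (Stam, 1959; Guo et al., 2005), and the other comes from nonlinear filtering (Fujisaki et al., 1972). The computation in Lemma 3.4 is an instance of the concavity of mutual information in a matrix signal-to-noise ratio (Payaró and Palomar, 2009; Reeves et al., 2018). Interpolating between a coupled system and two independent ones is an idea of Guerra and Toninelli (2002).

### 1.2 Our contributions

We prove that a white Gaussian input loses at most $1/(2e)$ nats per dimension, with no assumption on the density, moments or memory of the noise. In dimension $d$, every fixed input has worst-case loss at least $1/(2e)-e/(4d^2)$. This identifies the minimax loss and shows that the white Gaussian input attains it asymptotically.

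The same argument gives the sharp constant at each signal-to-noise ratio when the noise has a white Gaussian component of known variance. It also shows that the constant of Philosof and Zamir (2007) for Gaussian noise is valid for all noises.

## 2 Preliminaries

Logarithms are natural unless we speak of bits. We write $\|\cdot\|$ for the Euclidean norm, $h$ for differential entropy, and $I(\cdot\,;\cdot)\in[0,\infty]$ for mutual information. The letters $G$ and $Z$, with or without subscripts, denote standard Gaussian vectors that are independent of each other and of the input and noise.

We use the chain rule, data processing, and the maximum entropy property of Gaussians. We also use lower semicontinuity: if $(U_k,V_k)$ converges in law to $(U,V)$, then $I(U;V)\le\liminf_k I(U_k;V_k)$. See Polyanskiy and Wu (2025) for these facts.

### 2.1 Additive Noise Channels

**The channel.** Fix $\eta\ge0$. An input $X\in\mathbb R^d$ produces the output $X+N+\sqrt\eta\,Z$, where $N$ is an arbitrary random vector independent of $X$. The term $\sqrt\eta\,Z$ models thermal noise, and $\eta=0$ is the setting of Zamir and Erez (2004). The rate of the input is
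$$
R_N(X)=I\big(X;\,X+N+\sqrt\eta\,Z\big).
$$

**The capacity loss.** Fix a power $P>0$, and call $X$ *admissible* if $\mathbb E\|X\|^2\le dP$. The capacity $C_N$ is the supremum of $R_N(X)$ over admissible inputs. The worst-case loss per dimension of an admissible input is
$$
\Lambda_d(X)=\sup_{N:\;C_N<\infty}\frac{C_N-R_N(X)}{d}.
$$

### 2.2 Additional Definitions

We will compare $X$ with a white Gaussian input of power $p>0$. Let $w\in[0,1)$ be the solution of
$$
w\,e^{1-w}=\frac{\eta}{\eta+p}. \tag{1}
$$
It is unique because the left side increases from $0$ to $1$ on $[0,1]$.

For the remaining definitions, suppose that $\eta>0$ and that $N$ and $X$ are bounded. Put $\tau=1-w$ and $v=\eta\tau/w$. For $0\le t\le\tau$, define
$$
X_t=a_tX+\sigma_tG,\qquad a_t^2=\frac{t\,e^{t-\tau}}{\tau},\qquad \sigma_t^2=\frac{v(1-t)\,e^{t-\tau}}{\tau}. \tag{2}
$$
Thus $X_t$ is a multiple of $\sqrt t\,X+\sqrt{(1-t)v}\,G$, which is the forward process of Ho et al. (2020) with $\bar\alpha=t$ and prior $\mathcal N(0,v\mathbf I)$. The multiplier contracts the process as $t$ decreases. By (1), the endpoints are
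$$
X_\tau=X+\sqrt\eta\,G,\qquad X_0=\sqrt{\eta+p}\;G. \tag{3}
$$

Let $Y_t=N+X_t$, and let $\hat X,\hat N,\hat G$ be the conditional expectations of $X,N,G$ given $Y_t$. We set
$$
L_t=\mathbb E\|X-\hat X\|^2,\qquad \kappa_t=\mathbb E\langle\hat X,\hat G\rangle,\qquad J_t=\mathbb E\|\hat G\|^2 .
$$
We call $L_t$ the *reconstruction loss*. It is the error in recovering the input after it has passed through the forward process and the channel.

### 2.3 Our Approach

By (3), the difference of rates $R_N(X)-R_N(\sqrt p\,G)$ equals $h(Y_\tau)-h(Y_0)$. We bound the derivative of $h(Y_t)$ using the decomposition
$$
\mathbb E\|X\|^2=L_t+\mathbb E\|\hat X\|^2. \tag{4}
$$
The schedule (2) splits the derivative into two parts, one for each term of (4).

The part matched with $\mathbb E\|\hat X\|^2$ is handled by completing a square. The part matched with $L_t$ requires that $N$ and $X$ be negatively correlated, on average, given $Y_t$. To prove this, we start from separate observations of $N$ and $X$, under which the posterior is the trivial coupling of its marginals. We then move continuously to an observation of their sum, and show that the average posterior covariance can only decrease.

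## 3 Main Result

### 3.1 Theorem Statement

The first part of the theorem compares any input with a Gaussian one. The second part determines the worst-case loss.

**Theorem 3.1.** *Let $d\ge1$, $\eta\ge0$ and $p>0$, and let $w$ be given by (1).*

*(i) For all independent random vectors $N,X$ in $\mathbb R^d$ with $\mathbb E\|X\|^2<\infty$,*
$$
R_N(X)\;\le\;R_N(\sqrt p\,G)+\frac{e^{w-1}}{2(\eta+p)}\,\mathbb E\|X\|^2 . \tag{5}
$$

*(ii) Take $p=P$, and put*
$$
\ell=\frac{e^{w-1}P}{2(\eta+P)},\qquad \alpha=\frac{2\ell}{1-w}.
$$
*Then*
$$
\Lambda_d(\sqrt P\,G)\le\ell,\qquad\text{and}\qquad \Lambda_d(X)\ge\ell-\frac1{4\alpha d^2}\quad\text{for every admissible }X. \tag{6}
$$
*For $\eta=0$, these constants are $\ell=1/(2e)$ and $\alpha=1/e$.*

**Remark 3.1.** Some comments on the scope of the theorem follow.

- The coordinates of $N$ may be dependent. Applying (6) to blocks therefore bounds the loss per sample for any noise process, stationary or not.
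- The two bounds in (6) are close even in small dimension. For $\eta=0$ and $d=3$, Lemma 3.6 with $k=1$ places the minimax loss between $0.2641$ and $0.2654$ bit.
- For $\eta=0$, the coefficient $1/(2ep)$ in (5) is optimal in every dimension. To see this, take $X\sim\mathcal N(0,ep\,\mathbf I)$ and a white Gaussian noise whose variance tends to zero.
- For $d=1$ and $\eta=0$, the theorem lowers the upper bound on the loss from $0.5$ to $0.2654$ bit. It does not determine the exact worst case in that dimension.

### 3.2 Proof of the main theorem

We begin with the two differentiation formulas. Their proofs are in Appendix A.

**Lemma 3.2.** *In the setting of Section 2.2, the function $t\mapsto h(Y_t)$ is continuous on $[0,\tau]$, and for $0<t<\tau$,*
$$
\frac{d}{dt}h(Y_t)=\frac{\dot a_t}{\sigma_t}\,\kappa_t+\frac{\dot\sigma_t}{\sigma_t}\,J_t .
$$

For a real random variable $f$ and a random vector $V$, we write $\operatorname{Cov}(f,V)$ for the vector with entries $\operatorname{Cov}(f,V_j)$.

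**Lemma 3.3.** *Let $f,g$ be bounded real random variables, $V$ a bounded random vector, and $O$ a random vector, with $(f,g,V,O)$ independent of $Z$. Let $\operatorname{Cov}_s$ denote conditional covariance given $(O,\sqrt s\,V+Z)$. Then for $s\ge0$,*
$$
\mathbb E\operatorname{Cov}_s(f,g)=\mathbb E\operatorname{Cov}_0(f,g)-\int_0^s\mathbb E\big\langle\operatorname{Cov}_u(f,V),\operatorname{Cov}_u(g,V)\big\rangle\,du .
$$

The next lemma is where the independence of the input and the noise enters.

**Lemma 3.4.** *Let $A,B$ be independent bounded random vectors in $\mathbb R^d$, and let $Y=A+B+Z$. Then*
$$
\mathbb E\big\langle A-\mathbb E[A\mid Y],\;B-\mathbb E[B\mid Y]\big\rangle\le0 .
$$

*Proof.* Put $V^0=A+B$, $V^1=A$ and $V^2=B$. For $s=(s_0,s_1,s_2)\in[0,\infty)^3$, consider the three observations
$$
O_i=\sqrt{s_i}\,V^i+Z_i,\qquad i=0,1,2 .
$$
In this proof, $\operatorname{Cov}$ denotes conditional covariance given $(O_0,O_1,O_2)$. Define
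$$
\Gamma(s)=\sum_{j=1}^d\mathbb E\operatorname{Cov}(A_j,B_j).
$$
The claim is that $\Gamma(1,0,0)\le0$.

At $s=(0,1,1)$, the observation $O_0$ is pure noise, and the pairs $(A,O_1)$ and $(B,O_2)$ are independent. The posterior is then a product measure, so $\Gamma(0,1,1)=0$.

By Bayes' formula, for each value of $(A,B,Z_0,Z_1,Z_2)$ the posterior covariances are continuous in $s$. They are also uniformly bounded. Hence $\Gamma$ is continuous, and Lemma 3.3 shows that it has the continuous partial derivatives
$$
\partial_i\Gamma=-\sum_j\mathbb E\big\langle\operatorname{Cov}(A_j,V^i),\operatorname{Cov}(B_j,V^i)\big\rangle .
$$
Along the segment $s=(r,1-r,1-r)$, the derivative of $\Gamma$ is $\partial_0\Gamma-\partial_1\Gamma-\partial_2\Gamma$. Expanding $V^0=A+B$ leaves only the cross terms:
$$
\frac{d\Gamma}{dr}=-\,\mathbb E\sum_{j,k}\Big[\operatorname{Cov}(A_j,A_k)\operatorname{Cov}(B_j,B_k)+\operatorname{Cov}(A_j,B_k)\operatorname{Cov}(B_j,A_k)\Big]. \tag{7}
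$$

Given the observations, draw two independent samples from the posterior of $(A,B)$ and subtract the posterior mean from each. Call the results $(\tilde A,\tilde B)$ and $(\tilde A',\tilde B')$. The first sum in (7) is the conditional expectation of $\langle\tilde A,\tilde B'\rangle^2$, and also of $\langle\tilde A',\tilde B\rangle^2$. The second sum is the conditional expectation of $\langle\tilde A,\tilde B'\rangle\langle\tilde A',\tilde B\rangle$. Therefore
$$
\frac{d\Gamma}{dr}=-\frac12\,\mathbb E\Big[\big(\langle\tilde A,\tilde B'\rangle+\langle\tilde A',\tilde B\rangle\big)^2\Big]\le0 .
$$
Integrating over $r\in[0,1]$ gives $\Gamma(1,0,0)\le\Gamma(0,1,1)=0$. ∎

This lets us control each infinitesimal step of the forward process.

**Lemma 3.5.** *In the setting of Section 2.2, for $0<t<\tau$,*
$$
\frac{d}{dt}h(Y_t)\le\frac{\mathbb E\|X\|^2}{2v}.
$$

*Proof.* We drop the index $t$ and put $b=a/\sigma>0$. By (2), $vb^2=t/(1-t)$, and
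$$
\frac{\dot a}{a}=\frac{1+t}{2t}=1+\frac1{2vb^2},\qquad \frac{\dot\sigma}{\sigma}=-\frac{t}{2(1-t)}=-\frac{vb^2}{2}.
$$
Lemma 3.2 then gives
$$
2v\,\frac{d}{dt}h(Y_t)=\frac{\kappa}{b}+\big(2vb\,\kappa-v^2b^2J\big). \tag{8}
$$

For the first term, note that $Y_t=N+aX+\sigma G$ equals its own conditional expectation, so
$$
(N-\hat N)+a(X-\hat X)+\sigma(G-\hat G)=0 .
$$
Take the expected inner product with $X-\hat X$. Since $\mathbb E\langle X,G\rangle=0$, we have $\mathbb E\langle X-\hat X,G-\hat G\rangle=-\kappa$, and hence
$$
\sigma\kappa=aL+\mathbb E\langle N-\hat N,\,X-\hat X\rangle .
$$
The last term is nonpositive by Lemma 3.4, applied to $A=N/\sigma$ and $B=bX$. Thus $\kappa/b\le L$.

For the second term of (8), we complete the square:
$$
2vb\,\kappa-v^2b^2J=\mathbb E\|\hat X\|^2-\mathbb E\|\hat X-vb\,\hat G\|^2\le\mathbb E\|\hat X\|^2 .
$$
Adding the two bounds and using (4) proves the lemma. ∎

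*Proof of Theorem 3.1(i).* Suppose first that $\eta>0$ and that $N$ and $X$ are bounded. Then $h(N+\sqrt\eta\,Z)$ is finite, and (3) together with Lemmas 3.2 and 3.5 gives
$$
R_N(X)-R_N(\sqrt p\,G)=h(Y_\tau)-h(Y_0)\le\frac{\tau}{2v}\,\mathbb E\|X\|^2 .
$$
By (1), $\tau/v=w/\eta=e^{w-1}/(\eta+p)$, which is (5).

Next, keep $\eta>0$ and drop boundedness. Let $X^{(k)}=X\mathbf 1\{\|X\|\le k\}$. Let $E_k=\mathbf 1\{\|N\|\le k\}$ and $\pi_k=\mathbb P(E_k=1)$, so that $\pi_k\to1$. For large $k$, let $N^{(k)}$ be independent of $X$ and have the law of $N$ given $E_k=1$. Lower semicontinuity gives
$$
R_N(X)\le\liminf_k R_{N^{(k)}}(X^{(k)}).
$$
Since $E_k$ is independent of $G$,
$$
\pi_k\,R_{N^{(k)}}(\sqrt p\,G)\le I\big(G;\sqrt p\,G+N+\sqrt\eta\,Z\mid E_k\big)\le R_N(\sqrt p\,G)+H(E_k),
$$
and the Shannon entropy $H(E_k)$ tends to zero. Also $\mathbb E\|X^{(k)}\|^2\le\mathbb E\|X\|^2$. So (5) for the pairs $(N^{(k)},X^{(k)})$ implies (5) for $(N,X)$.

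Finally, (5) with $\eta>0$ and data processing give
$$
I(X;X+N+\sqrt\eta\,Z)\le I(G;\sqrt p\,G+N)+\frac{e^{w-1}}{2(\eta+p)}\,\mathbb E\|X\|^2 .
$$
As $\eta\to0$ we have $w\to0$, and lower semicontinuity yields the case $\eta=0$. ∎

The lower bound uses two-level Gaussian noise, which is the worst case among Gaussian noises in Zamir and Erez (2004). We orient it against the given input.

**Lemma 3.6.** *For every admissible $X$ and every $k\in\{1,\dots,d\}$,*
$$
\Lambda_d(X)\ge g(k/d),\qquad\text{where}\quad g(x)=\frac x2\log\frac{\eta+P/x}{\eta+P}.
$$

*Proof.* Choose the $k$ coordinates of $X$ with the smallest second moments. These moments sum to at most $kP$. Let $N$ have independent centered Gaussian coordinates, with variance $\varepsilon$ on the chosen coordinates and $1/\varepsilon$ on the others. The maximum entropy bound gives
$$
R_N(X)\le\frac k2\log\Big(1+\frac{P}{\eta+\varepsilon}\Big)+\frac{\varepsilon dP}{2}.
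$$
The capacity is finite. A Gaussian input that spreads all its power evenly over the chosen coordinates shows that
$$
C_N\ge\frac k2\log\Big(1+\frac{dP}{k(\eta+\varepsilon)}\Big).
$$
Subtract, divide by $d$, and let $\varepsilon\to0$. ∎

*Proof of Theorem 3.1(ii).* The upper bound follows from (5) with $p=P$, by taking the supremum over admissible $X$.

For the lower bound, (1) and the definition of $\alpha$ give
$$
\eta=w\,e^{1-w}(\eta+P),\qquad P/\alpha=(1-w)\,e^{1-w}(\eta+P).
$$
Hence $\eta+P/\alpha=e^{1-w}(\eta+P)$. This shows that $0<\alpha<1$ and $g(\alpha)=\alpha(1-w)/2=\ell$. Writing $y=P/x$, we have
$$
g'(x)=\frac12\Big[\log\frac{\eta+y}{\eta+P}-\frac{y}{\eta+y}\Big],\qquad g''(x)=-\frac{y^2}{2x(\eta+y)^2}.
$$
So $g'(\alpha)=0$, and $g''\ge-1/(2\alpha)$ on $[\alpha,1]$. For $k=\lceil\alpha d\rceil$, Taylor's formula gives $g(k/d)\ge\ell-1/(4\alpha d^2)$. Lemma 3.6 completes the proof. ∎

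### 3.3 Special case without thermal noise

For $\eta=0$, inequality (5) reads
$$
I(X;X+N)\le I(G;\sqrt p\,G+N)+\frac{\mathbb E\|X\|^2}{2ep}. \tag{9}
$$
We record two companions of this inequality.

**The entropy form.** The following version remains informative when $N$ has no density. As usual, $h=-\infty$ for a law without a density.

**Corollary 3.7.** *If $N$ and $X$ are independent and have finite second moments, then for every $s>0$,*
$$
h(N+X)\le h(N+\sqrt s\,G)+\frac{\mathbb E\|X\|^2}{2es}.
$$

*Proof.* Apply (5) with $0<\eta<s$ and $p=s-\eta$, and add the finite number $h(N+\sqrt\eta\,Z)$ to both sides. This gives
$$
h(N+X)\le h(N+X+\sqrt\eta\,Z)\le h(N+\sqrt s\,G)+\frac{e^{w-1}}{2s}\,\mathbb E\|X\|^2 .
$$
Now let $\eta\to0$. ∎

**Linear channels.** Philosof and Zamir (2007) consider outputs of the form $HX+N$, which cover multiple antennas and intersymbol interference. They prove the next bound for Gaussian noise.

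**Corollary 3.8.** *Let $H$ be an $m\times d$ matrix of rank $r\ge1$, and let $N\in\mathbb R^m$ be any noise independent of the input. For every admissible $X$,*
$$
I(X;HX+N)\le I(G;\sqrt P\,HG+N)+
\begin{cases}
\dfrac r2\log\dfrac dr, & r\le d/e,\\[2mm]
\dfrac d{2e}, & r>d/e .
\end{cases}
$$

*Proof.* By the singular value decomposition, an invertible linear map sends the output to $(\Pi X+N_1,N_2)$. Here $\Pi$ is an $r\times d$ matrix with orthonormal rows, and $(N_1,N_2)$ is a linear image of $N$. Thus
$$
I(X;HX+N)=I(\Pi X;\Pi X+N_1\mid N_2),
$$
and the same identity holds for the input $\sqrt P\,G$. The vector $\Pi G$ is standard Gaussian in $\mathbb R^r$, and $\mathbb E\|\Pi X\|^2\le dP$.

Fix a value of $N_2$. Let $F(p)$ be the rate of the white Gaussian input of power $p$ on the resulting $r$-dimensional channel. For $q\ge1$, write the input of power $qP$ as $\sqrt P\,G_1+\sqrt{(q-1)P}\,G_2$, and call the output $Y$. The chain rule and data processing give
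$$
F(qP)=I(G_1;Y\mid G_2)+I(G_2;Y)\le F(P)+\frac r2\log q .
$$
By (9) with $p=qP$, the rate of $\Pi X$ is therefore at most
$$
F(P)+\frac r2\log q+\frac{d}{2eq}.
$$
Take $q=\max\{1,d/(er)\}$ and average over $N_2$. ∎

The first case is sharp for each $r\le d/e$: let $H$ project onto $r$ coordinates, and let $N$ be white Gaussian with variance tending to zero.

## 4 Conclusion

On a power-constrained additive channel, a white Gaussian input loses at most $\log_2(e)/(2e)$ bit per dimension, and this is the minimax loss as the dimension grows. In that limit, Gaussian noise is a worst case at every level of thermal noise. The proof combines a contracting diffusion schedule with the negative posterior correlation of independent summands. The exact loss in a fixed dimension is determined here only up to $O(d^{-2})$. In particular, it remains open for scalar memoryless noise.

## A Omitted Proofs

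### A.1 Proof of Lemma 3.2

Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2\mathbf I)$. The density of $Y_t$ is
$$
f_t(y)=\mathbb E\,\gamma_{\sigma_t}(y-N-a_tX).
$$
On $[0,\tau]$, the function $\sigma_t$ is bounded away from $0$ and $\infty$, and $N+a_tX$ is uniformly bounded. Hence, for some constant $c$,
$$
|\log f_t(y)|\le c(1+\|y\|^2),\qquad \|Y_t\|\le c(1+\|G\|).
$$
Dominated convergence shows that $h(Y_t)=-\mathbb E\log f_t(Y_t)$ is continuous.

Differentiating the density in $y$ gives
$$
\nabla\log f_t(y)=-\frac1{\sigma_t}\,\mathbb E[G\mid Y_t=y].
$$
Similarly, $\partial_t\log f_t(y)$ is the posterior mean of $\partial_t\log\gamma_{\sigma_t}(y-N-a_tX)$. Both are bounded by a constant times $1+\|y\|^2$, uniformly for $t$ in a compact subset of $(0,\tau)$. We may therefore differentiate under the expectation:
$$
\frac d{dt}h(Y_t)=-\,\mathbb E\big[(\partial_t\log f_t)(Y_t)\big]+\frac1{\sigma_t}\,\mathbb E\big\langle\hat G,\;\dot a_tX+\dot\sigma_tG\big\rangle .
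$$
The first expectation equals $\int\partial_tf_t=0$. Conditioning on $Y_t$ turns the second into $\dot a_t\kappa_t+\dot\sigma_tJ_t$. ∎

### A.2 Proof of Lemma 3.3

Let $\beta$ be a standard Brownian motion independent of $(f,g,V,O)$, and put $W_s=sV+\beta_s$. Let $\mathcal F_s$ be generated by $O$ and $(W_u)_{u\le s}$.

By the Cameron–Martin formula, the conditional law of $(f,g,V)$ given $\mathcal F_s$ is its conditional law given $O$, reweighted in proportion to
$$
\exp\big(\langle W_s,V\rangle-s\|V\|^2/2\big).
$$
This depends on the path only through $W_s$. For $s>0$, the vector $W_s/\sqrt s$ has the form $\sqrt s\,V+Z$. We may therefore compute $\operatorname{Cov}_s$ by conditioning on $\mathcal F_s$.

The process $M^f_s=\mathbb E[f\mid\mathcal F_s]$ is a bounded martingale. For fixed $O$, it is a smooth function of $(s,W_s)$, and its gradient in the second argument is $\operatorname{Cov}_s(f,V)$. The same holds for $g$. Since $W$ has the quadratic variation of Brownian motion, Itô's formula gives the covariation
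$$
[M^f,M^g]_s=\int_0^s\big\langle\operatorname{Cov}_u(f,V),\operatorname{Cov}_u(g,V)\big\rangle\,du .
$$
The lemma follows from the identities $\mathbb E[M^f_sM^g_s]=\mathbb E[M^f_0M^g_0]+\mathbb E[M^f,M^g]_s$ and $\mathbb E\operatorname{Cov}_s(f,g)=\mathbb E[fg]-\mathbb E[M^f_sM^g_s]$. ∎

## B Numerical Values

We compare Theorem 3.1 with the chain-rule argument behind the half-bit bound. With thermal noise, that argument gives, for admissible $X$,
$$
R_N(X)\le R_N(X+\sqrt P\,G)\le R_N(\sqrt P\,G)+\frac d2\log\Big(1+\frac{P}{\eta+P}\Big).
$$
The table lists both bounds on the loss, in bits per dimension, rounded to three decimals. By (6), the last row cannot be improved uniformly in $d$.

| $P/\eta$ | $0.1$ | $1$ | $10$ | $100$ | $\infty$ |
|---|---|---|---|---|---|
| Chain-rule bound | 0.063 | 0.292 | 0.466 | 0.496 | 0.500 |
| Theorem 3.1 | 0.045 | 0.167 | 0.250 | 0.264 | 0.265 |
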